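\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\big\langle#1\big\rangle}
\newcommand{\et}{\epsilon_\tau}
\newcommand{\Ah}{\widehat A}
\newcommand{\gh}{\widehat{\nabla\mathcal J}}
\newcommand{\GT}{\Gamma^{\mathrm{GT}}}
\newcommand{\Gm}{\Gamma^{\max}}
\newcommand{\MSD}{\mathrm{MSD}}
\allowdisplaybreaks

\begin{document}
\title{On the Limits of Finite-Time Consensus in Decentralized Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic sequences of combination matrices, such as exact or approximate finite-time consensus (FTC) sequences, can average much faster than static weights. We determine how far they can reduce the network's contribution to the steady-state error of decentralized learning. For the gradient-tracking algorithm Aug-DGM the answer is negative. On every graph, each symmetric sequence is matched up to absolute constants by a static matrix. On a ring of $K$ agents, every such sequence that averages substantially faster than static weights is worse than them by a factor of order at least $K$. For diffusion, in contrast, the optimal contribution on a ring or path is $\Theta(\log^2K)$, against $\Theta(K)$ for static symmetric weights. The lower bound covers all doubly-stochastic sequences, and follows from an entropy inequality that characterizes the rates at which noise can be spread along a line. The upper bound is attained on every connected graph of bounded degree, at every iteration, by an exact FTC sequence of length $\mathcal O(K)$. It extends to heterogeneous objectives if the gradient tracker is updated once per period.
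\end{abstract}

\section{Introduction}
Consider $K\ge2$ agents on a connected undirected graph, who seek
\begin{equation}
w^o\triangleq\arg\min_{w\in\mathbb R^M}\ \frac1K\sum_{k=1}^KJ_k(w).
\end{equation}
Agent $k$ observes only stochastic gradients of $J_k$. In diffusion~\cite{sayed} and gradient-tracking~\cite{augdgm}, iteration $i$ consists of a local gradient step and an exchange between neighbors, with weights given by a combination matrix $A_i$. For a step size $\mu$ and noise variance $\sigma^2$, the steady-state error has a centralized term of order $\mu\sigma^2/K$ and a network term of order $\mu^2\sigma^2$. We call the coefficient of the latter the \emph{noise gain}. It determines how small $\mu$ must be before $K$ agents perform like one processor holding all of their data.

When the matrices are cycled with period $\tau$, their quality is usually measured by
\begin{equation}
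\et\triangleq\Big\lVert A_\tau\cdots A_1-\frac1K\one\one\T\Big\rVert.
\end{equation}
The sequence is an exact finite-time consensus (FTC) sequence if $\et=0$~\cite{ying,base,nguyen}, and an approximate one otherwise. For gradient-tracking, the network factor is bounded by $\mathcal O(\tau^3)$ for exact sequences in~\cite{nguyen}, and by $\mathcal O(\tau^3/(1-\et)^3)$ in~\cite{alghunaim}. Fainman and Vlaski~\cite{fv} report the factor $\tau^2/(1-\et)^2$ for Aug-DGM. They observe that agents drift apart during a long sequence, and that on a path an approximate sequence can outperform both an exact one and static weights. They conclude that a sequence is beneficial when $\tau/(1-\et)$ is small compared with the inverse spectral gap of the static matrix.

These are upper bounds for a given sequence. They leave open the design question raised by~\cite{fv}: among all sequences on a graph, exact or approximate, what is the smallest noise gain, and is it smaller than for static weights?

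For static weights much is known. The noise gain of diffusion is then the mean-square deviation of noisy consensus~\cite{xbk}. It is of order $K$ on a ring~\cite{bamieh}, and one additional controller state per agent does not change this~\cite{tegling}. Related sums over the whole spectrum govern decentralized SGD~\cite{vogels,tks}, and eigenvalues near $-1$ amplify the noise of gradient-tracking~\cite{acs}. Lifted Markov chains~\cite{dhn,clp} show that transport can be quadratically faster than diffusive mixing, but they concern one initial vector, whereas gradient noise arrives at every iteration. For arbitrary sequences on a ring, the only lower bound we know of is the elementary $\Omega(\log K)$, which holds because information travels one edge per iteration.

Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item For Aug-DGM on any graph, we show that time-varying symmetric weights cannot improve the order of the noise gain. On long paths and rings, the sequences favored by the criterion $\tau/(1-\et)$ are worse than static weights by a factor $\Omega(K)$.
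\item For diffusion on paths and rings, we prove that every doubly-stochastic sequence has noise gain $\Omega(\log^2K)$. More generally, under mild regularity of $\psi$, noise can be spread over order $\psi(s)$ agents in $s$ steps, for all $s$ at once, if and only if $\sum_s\psi(s)/s^2<\infty$.
\item On every connected graph of bounded degree, we construct an exact FTC sequence of length $\mathcal O(K)$ and noise gain $\mathcal O(\log^2K)$. We give a tracking recursion, with the communication cost of Aug-DGM, that retains this gain for heterogeneous objectives.
\end{itemize}

\begin{table}[t]
\centering
\caption{Network factor of the $\mu^2\sigma^2$ term on a ring, where $\tau/(1-\et)=\Omega(K)$ for every sequence}\label{tab}
\begin{tabular}{lll}
\toprule
Method&Combination matrices&Factor\\
\midrule
Gradient-tracking \cite{nguyen,alghunaim}&Given sequence&$\mathcal O(\tau^3/(1-\et)^3)$\\
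Aug-DGM, as reported in \cite{fv}&Given symmetric sequence&$\mathcal O(\tau^2/(1-\et)^2)$\\
Diffusion \cite{koloskova}&Given sequence&$\mathcal O(\tau/(1-\et))$\\
Diffusion \cite{xbk,bamieh}&Best static symmetric matrix&$\Theta(K)$\\
\midrule
Aug-DGM (this work)&Best symmetric sequence&$\Theta(K)$\\
Aug-DGM (this work)&Any symmetric sequence with $\tau/(1-\et)\le K^2/1300$&$\Omega(K^2)$\\
Diffusion and periodic tracking (this work)&Best sequence&$\Theta(\log^2K)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
Let $\Pi\triangleq\frac1K\one\one\T$. We write $A_{m:n}\triangleq A_m\cdots A_n$, which is $I$ if $m<n$, and $\Ah_{m:n}\triangleq A_{m:n}-\Pi$. For a periodic quantity $f_i$, $\avg{f_i}$ is its average over one period. Network quantities such as $\bs w_i$ are $K\times M$ arrays with one row per agent. The norm $\norm\cdot$ is Euclidean for vectors and these arrays, and spectral for $K\times K$ matrices. The Frobenius norm is $\norm\cdot_F$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $\mathcal O$, $\Omega$ and $\Theta$ hide absolute constants.

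\section{Analysis}
Let $\gh(\bs w)$ stack the stochastic gradients $\widehat{\nabla J}_k(\bs w_k)$. In the form used in~\cite{fv}, Aug-DGM is
\begin{subequations}\label{eq:gt}
\begin{align}
\bs w_i&=A_i(\bs w_{i-1}-\bs g_{i-1}),\\
\bs g_i&=A_i\big(\bs g_{i-1}+\mu\gh(\bs w_i)-\mu\gh(\bs w_{i-1})\big),
\end{align}
\end{subequations}
with $\bs g_0=\mu\gh(\bs w_0)$. We compare it with the recursion
\begin{equation}\label{eq:alg}
\bs w_i=A_i\big(\bs w_{i-1}-\mu\gh(\bs w_{i-1})+\mu\bs c_m\big),\qquad i\in\mathcal S_m\triangleq\{(m-1)\tau+1,\dots,m\tau\}.
\end{equation}
The choice $\bs c_m=0$ gives \emph{diffusion}. For an exact FTC sequence we also consider \emph{periodic tracking}, defined by
\begin{equation}\label{eq:corr}
\bs c_1=\bs c_2=0,\qquad \bs c_{m+2}=(I-\Pi)\,\frac1\tau\sum_{i\in\mathcal S_m}\gh(\bs w_{i-1}).
\end{equation}
The agents evaluate the product with $\Pi$ during $\mathcal S_{m+1}$, by running the FTC sequence on a second vector. As in~\eqref{eq:gt}, an iteration therefore uses one gradient and two exchanged vectors. The correction is a delayed version of the control variates in~\cite{scaffold,kgt}. We measure performance by $\MSD_i\triangleq\frac1K\sum_k\E\norm{\bs w_{k,i}-w^o}^2$, and write $\overline\MSD$ for the limit of its average over $\mathcal S_m$ as $m\to\infty$.

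\subsection{Proof Sketch}
A symmetric sequence can beat static averaging only by moving values, for example through swaps, so that agents' states change quickly. Aug-DGM weights such changes by the square of the age of the noise. Section~\ref{sec:gt} shows that this penalty outweighs the benefit.

Diffusion has no such penalty, but transport on a line is limited. In Section~\ref{sec:diff} we view the matrices as transition probabilities and follow two independent walkers. If noise spreads over $V$ agents in $s$ steps, then roughly $V$ pairs per agent cross in each of two successive windows of length $s$. The total rate of crossings is bounded, so all timescales draw on a single budget.

The construction spends this budget evenly. Each of the $\log_2K$ distance scales transports values for a fraction of about $1/\log K$ of the time, and the shorter scales keep averaging these values while they travel. Section~\ref{sec:main} collects the consequences.

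\subsection{Preliminaries}
\begin{assumption}[Combination matrices]\label{as:A}
The sequence $(A_i)_{i\in\mathbb Z}$ has period $\tau$. Each $A_i$ is nonnegative and doubly-stochastic, and $[A_i]_{k\ell}=0$ if $k\ne\ell$ are not neighbors.
\end{assumption}
This assumption is in force throughout. A \emph{gate} with weight $\theta\in[0,1]$ replaces two values $(x,y)$ by $((1-\theta)x+\theta y,\ \theta x+(1-\theta)y)$, and is a \emph{swap} if $\theta=1$. A sequence is \emph{one-peer} if each $A_i$ consists of gates on disjoint edges. Such matrices are symmetric.

\begin{assumption}[Regularity conditions]\label{as:J}
Each $J_k$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Gradient noise]\label{as:s}
Conditionally on the past, the terms $\bs s_{k,i}\triangleq\widehat{\nabla J}_k(\bs w_{k,i-1})-\nabla J_k(\bs w_{k,i-1})$ have mean zero, are uncorrelated across agents, and have second moment at most $\sigma^2$.
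\end{assumption}
For lower bounds we use the \emph{reference problem}, in which $J_k(w)=\frac\nu2\norm{w-w^o}^2$ and the noise terms are i.i.d.\ with second moment $\sigma^2$. Define
\begin{gather}
F(s)\triangleq\frac1K\avg{\norm{A_{i+s:i+1}}_F^2},\qquad
\Gamma\triangleq\sum_{s\ge0}\Big(F(s)-\frac1K\Big),\qquad
\Gm\triangleq\frac1K\sum_{s\ge0}\max_i\norm{\Ah_{i+s:i+1}}_F^2,\\
\GT\triangleq\frac1K\sum_{s\ge2}s(s-1)\avg{\norm{A_{i:i-s}-A_{i:i-s+1}}_F^2}.\label{eq:GT}
\end{gather}
One may read $1/F(s)$ as the number of agents who share a noise sample after $s$ steps, in the spirit of~\cite{vogels}. The function $F$ is nonincreasing. Since $\norm{\Ah_{m:n}}_F^2=\norm{A_{m:n}}_F^2-1$, we have $F\ge1/K$ and $\Gamma\le\Gm$. The next lemma identifies $\GT$ as the noise gain of Aug-DGM and, up to the term $s=0$, $\Gamma$ as that of diffusion.

\begin{lemma}[Steady State]\label{lem:ss}
On the reference problem with $0<\mu\nu<1$, diffusion satisfies
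\begin{equation}\label{eq:ssd}
\overline\MSD=\mu^2\sigma^2\sum_{s\ge1}(1-\mu\nu)^{2s-2}F(s).
\end{equation}
For a fixed sequence with $\et<1$, Aug-DGM satisfies, as $\mu\to0$,
\begin{equation}\label{eq:ssg}
\overline\MSD=\frac{\mu\sigma^2}{\nu K(2-\mu\nu)}+\mu^2\sigma^2\GT+o(\mu^2).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:ss}.\end{proof}

\subsection{Consensus Error of Gradient-Tracking}\label{sec:gt}
Let the matrices be symmetric with $\et<1$, and put $\bar A\triangleq\avg{A_i}$. For a unit vector $\phi\perp\one$, let $u_s\triangleq A_{i:i-s+1}\T\phi$, which also depends on $i$, and define
\begin{equation}\label{eq:mode}
\lambda(\phi)\triangleq\phi\T(I-\bar A)\phi,\qquad
\chi_s\triangleq\avg{\norm{u_s}^2},\qquad
\gamma(\phi)\triangleq\sum_{s\ge2}s(s-1)\avg{\norm{u_{s+1}-u_s}^2}.
\end{equation}
Summing $\gamma(\phi)$ over an orthonormal basis of $\one^\perp$ gives $K\GT$. The following inequality says that $u_s$ cannot decay in much fewer than $1/\lambda(\phi)$ steps unless $\gamma(\phi)$ is large.

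\begin{lemma}[Speed and Noise]\label{lem:mode}
For every integer $S\ge0$,
\begin{equation}\label{eq:master}
\sqrt{\chi_S}\ \ge\ 1-\sqrt{\lambda(\phi)/2}\,\Big(\sqrt S+3\gamma(\phi)^{1/3}+4\Big).
\end{equation}
Moreover, $\sum_{s\ge2}\chi_s\le4\gamma(\phi)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mode}.\end{proof}

\subsection{Consensus Error of Diffusion}\label{sec:diff}
We no longer assume symmetry. The lower bound rests on an inequality for Markov chains on an ordered set. Here $H$ is the Shannon entropy in nats.

\begin{lemma}[Double Crossing]\label{lem:cross}
Let $(U,X,Z)$ be a Markov chain whose three marginals are uniform on $\{1,\dots,K\}$, and let $(U',X',Z')$ be an independent copy. Then
\begin{equation}\label{eq:cross}
K\,\mathbb P\big[(U-U')(X-X')\le0,\ (X-X')(Z-Z')\le0\big]\ \ge\ \frac1{64}\,e^{5H(X|U)+5H(Z|X)-9H(Z|U)}.
\end{equation}
\end{lemma}

A graph has \emph{bandwidth} at most $b$ if its agents can be numbered so that neighbors differ by at most $b$. One can take $b=1$ for a path and $b=2$ for a ring.

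\begin{lemma}[Budget over Timescales]\label{lem:budget}
On a graph of bandwidth at most $b$, every sequence satisfies
\begin{equation}\label{eq:budget}
\sum_{j\ge0}\frac1{2^jF(2^j)}\le2^{19}b.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:cross} and~\ref{lem:budget}]See Appendix~\ref{app:budget}.\end{proof}

Finite speed of propagation bounds each term of~\eqref{eq:budget} by $\mathcal O(b)$. The lemma bounds their sum. Conversely, the budget can be divided almost freely. Let $n\triangleq\lceil\log_2K\rceil$, and let $P_1\le\dots\le P_n$ be powers of two such that
\begin{equation}\label{eq:P}
P_{j+2}\ge2P_j,\qquad\sum_{j=1}^n\frac{2^j}{P_j}\le\frac1{64}.
\end{equation}
The number $P_j$ is the target time for sharing a value among $2^j$ agents. Put
\begin{equation}
\varphi(s)\triangleq2^{-n}+\sum_{j=1}^n2^{-j}\min\{1,P_j^2/s^2\},\qquad\varphi(0)\triangleq1.
\end{equation}

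\begin{lemma}[Construction]\label{lem:con}
Consider the path with $K$ agents, and assume~\eqref{eq:P}.
\begin{enumerate}
\item[(a)] If $K=2^n$, there is a one-peer exact FTC sequence with $F(s)\lesssim\varphi(s)$ for all $s$.
\item[(b)] For every $K$, there is a one-peer sequence with $\tau\lesssim P_n$ in which any $\tau$ consecutive matrices have product $\Pi$, and $\norm{A_{i+s:i+1}}_F^2\lesssim P_n\varphi(s)+n^2$ for all $i$ and all $s<\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:con}.\end{proof}

\subsection{Main Results}\label{sec:main}
The three theorems below are proved in Appendix~\ref{app:main}.

\begin{theorem}[Gradient-Tracking]\label{thm:gt}
On any graph, consider a symmetric sequence with $\et<1$. Let $\lambda$ be the smallest eigenvalue of $I-\bar A$ on $\one^\perp$.
\begin{enumerate}
\item[(a)] The noise gain $\GT_{\rm st}$ of the static matrix $(I+\bar A)/2$ satisfies $\GT_{\rm st}\le128\,(\GT+2)$.
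\item[(b)] If $\lambda\le\frac1{512}$ and $\frac\tau{1-\et}\le\frac1{32\lambda}$, then $\GT\ge\lambda^{-3/2}/(5000K)$.
\item[(c)] On a path or ring with $K\ge143$, we have $\GT\gtrsim K$, and a static matrix attains this order. If in addition $\frac\tau{1-\et}\le\frac{K^2}{1300}$, then $\GT\gtrsim K^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal Sequences]\label{thm:opt}\leavevmode
\begin{enumerate}
\item[(a)] On a graph of bandwidth at most $b$, every sequence has $\Gamma\ge2^{-20}\lfloor\log_2K\rfloor^2/b$.
\item[(b)] Every graph with a spanning tree of maximum degree $\Delta$ has a one-peer exact FTC sequence with $\tau\lesssim\Delta K$ and $\Gm\lesssim\Delta\log^2K$.
\item[(c)] Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded, with $\psi(1)=1$ and $\psi(s)/s$ nonincreasing. The following statements are equivalent:
\begin{enumerate}
\item[(i)] there is a constant $C$ such that every path with $K=2^n$ agents has a sequence with $F(s)\le C\max\{1/K,1/\psi(s)\}$ for all $s\ge1$;
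\item[(ii)] $\sum_{s\ge1}\psi(s)/s^2<\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{theorem}[Mean-Square Deviation]\label{thm:msd}
Let Assumptions~\ref{as:A}--\ref{as:s} hold, and put $\zeta^2\triangleq\frac1K\sum_k\norm{\nabla J_k(w^o)}^2$ and $\rho\triangleq1-\mu\nu/2$.
\begin{enumerate}
\item[(a)] If $\et=0$ and $\mu\le\frac1{4\delta}$, diffusion satisfies
\begin{equation}
\MSD_i\le2\rho^i\,\MSD_0+\frac{4\mu\sigma^2}{\nu K}+22\frac\delta\nu\mu^2\big(\sigma^2\Gm+4\tau^2\zeta^2\big).
\end{equation}
\item[(b)] If $\et=0$ and $\mu\le\frac1{32\tau\delta}$, periodic tracking satisfies
\begin{equation}
\MSD_i\le2\rho^i\Big(\MSD_0+\frac{\zeta^2}{\delta^2}\Big)+\frac{4\mu\sigma^2}{\nu K}+198\frac\delta\nu\mu^2\sigma^2\Gm.
\end{equation}
\item[(c)] For the reference problem on a path or ring, and all $K$ and $0<\mu\nu\le\frac14$, the infimum for diffusion over all sequences is
\begin{equation}\label{eq:law}
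\inf\overline\MSD\ \asymp\ \frac{\mu\sigma^2}{\nu K}+\mu^2\sigma^2\log^2\frac1{\mu\nu}.
\end{equation}
The lower bound also holds for periodic tracking under the conditions of (b).
\end{enumerate}
\end{theorem}

\section{Discussion}
Theorem~\ref{thm:gt}(c) reverses the design rule of~\cite{fv} on long paths and rings. A static matrix there has inverse spectral gap of order $K^2$ and noise gain of order $K$. Once $\tau/(1-\et)$ falls below a small multiple of $K^2$, the gain is $\Omega(K^2)$. This bound is tight up to logarithms, because~\eqref{eq:GT} gives $\GT\lesssim\tau^2\Gamma\lesssim K^2\log^2K$ for the sequence of Theorem~\ref{thm:opt}(b). The theorem concerns the steady state at small step sizes. It does not exclude faster transients, or constant-factor benefits such as those seen with eight agents in~\cite{fv}. Its proof uses only $A_i=A_i\T$, $A_i\one=\one$ and $\norm{A_i}\le1$, so it also covers negative weights.

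Theorem~\ref{thm:opt} shows that a long sequence need not cause much drift. The exact path sequence of~\cite{fv} has $\tau=K-1$ and contains $K/2-1$ consecutive permutation matrices, so that $\Gamma\gtrsim K$. Our sequence is also exact and has length of the same order, but $\Gm\lesssim\log^2K$. Thus $\tau$ and $\et$ do not determine the noise gain. On a path or ring, one exact sequence has both the optimal order of length and the optimal order of $\Gamma$, and accepting $\et>0$ can improve $\Gamma$ by at most a constant factor.

By~\eqref{eq:law}, diffusion on a ring can match the centralized error up to a constant exactly when $\mu\nu\lesssim1/(K\log^2K)$. A static symmetric matrix has $\Omega(K\sqrt{\mu\nu})$ eigenvalues within $\mu\nu$ of one, and each contributes $\Omega(\mu\sigma^2/(\nu K))$ to~\eqref{eq:ssd}. It therefore requires $\mu\nu\lesssim1/K^2$.

The results are statements about orders. The constants are large, and the construction requires knowledge of a spanning tree. The lower bounds apply to the recursions~\eqref{eq:gt} and~\eqref{eq:alg}, which use each gradient at once. Methods that freeze the model while they average a minibatch~\cite{lu,kluger} lie outside this class. Assumption~\ref{as:J} is stronger than the aggregate strong convexity in~\cite{fv}, and Assumption~\ref{as:s} omits the relative noise component allowed there.

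\section{Conclusion}
Whether a time-varying sequence lowers the steady-state error depends on the algorithm. For Aug-DGM with symmetric weights, static matrices are optimal up to constants on every graph. For diffusion and periodic tracking, exact FTC sequences reduce the noise gain on paths and rings from order $K$ to order $\log^2K$, and no doubly-stochastic sequence does better. Our proof of the last statement uses nonnegativity, and we do not know whether it holds for nonexpansive matrices with negative entries.

\begin{thebibliography}{99}
\bibitem{sayed} A. H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol. 7, 2014.
\bibitem{augdgm} J. Xu, S. Zhu, Y. C. Soh, and L. Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{Proc. IEEE CDC}, 2015.
\bibitem{ying} B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, and W. Yin, ``Exponential graph is provably efficient for decentralized deep training,'' in \emph{Proc. NeurIPS}, 2021.
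\bibitem{base} Y. Takezawa, R. Sato, H. Bao, K. Niwa, and M. Yamada, ``Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{nguyen} E. D. H. Nguyen, X. Jiang, B. Ying, and C. A. Uribe, ``On graphs with finite-time consensus and their use in gradient tracking,'' \emph{SIAM J. Optim.}, 2025, arXiv:2311.01317.
\bibitem{alghunaim} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{fv} A. Fainman and S. Vlaski, ``On the convergence of decentralized stochastic gradient-tracking with finite-time consensus,'' arXiv:2505.23577, 2025.
\bibitem{xbk} L. Xiao, S. Boyd, and S.-J. Kim, ``Distributed average consensus with least-mean-square deviation,'' \emph{J. Parallel Distrib. Comput.}, vol. 67, 2007.
\bibitem{bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
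\bibitem{tegling} E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, ``On fundamental limitations of dynamic feedback control in regular large-scale networks,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{vogels} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap: The role of the topology in decentralized learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{tks} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{acs} S. A. Alghunaim, H. Cai, and A. H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.
\bibitem{dhn} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol. 10, 2000.
\bibitem{clp} F. Chen, L. Lov\'asz, and I. Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. ACM STOC}, 1999.
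\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{kgt} Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, ``Decentralized gradient tracking with local steps,'' arXiv:2301.01313, 2023.
\bibitem{lu} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
\bibitem{kluger} N. Kluger, A. Attia, and T. Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757, 2026.
\bibitem{hardy} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952.
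\bibitem{tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, 2010.
\bibitem{knuth} D. E. Knuth, \emph{The Art of Computer Programming}, vol. 3, 2nd ed. Addison-Wesley, 1998, Sec. 5.3.4.
\bibitem{retime} C. E. Leiserson and J. B. Saxe, ``Retiming synchronous circuitry,'' \emph{Algorithmica}, vol. 6, 1991.
\bibitem{sekanina} M. Sekanina, ``On an ordering of the set of vertices of a connected graph,'' \emph{Publ. Fac. Sci. Univ. Brno}, no. 412, 1960.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\end{thebibliography}

\appendices
\section{Steady-State Expressions}\label{app:ss}
We prove Lemma~\ref{lem:ss}. Let $\bs e_i$ stack the errors $\bs w_{k,i}-w^o$. For diffusion, $\bs e_i=A_i((1-\mu\nu)\bs e_{i-1}-\mu\bs s_i)$. Unrolling this recursion and using independence gives~\eqref{eq:ssd}.

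For Aug-DGM, split $\norm{\bs e_i}^2=\norm{\Pi\bs e_i}^2+\norm{(I-\Pi)\bs e_i}^2$. By induction $\Pi\bs g_i=\mu\Pi\gh(\bs w_i)$. Hence $\Pi\bs e_i=(1-\mu\nu)\Pi\bs e_{i-1}-\mu\Pi\bs s_i$, which gives the first term of~\eqref{eq:ssg}. The scaled disagreements $\bs x_i\triangleq(I-\Pi)\bs w_i/\mu$ and $\bs y_i\triangleq(I-\Pi)\bs g_i/\mu$ obey
\begin{equation}
\bs x_i=(A_i-\Pi)(\bs x_{i-1}-\bs y_{i-1}),\qquad
\bs y_i=(A_i-\Pi)\big(\bs y_{i-1}+\mu\nu(\bs x_i-\bs x_{i-1})+\bs s_{i+1}-\bs s_i\big).
\end{equation}
At $\mu=0$, the transition matrix over one period is block triangular with diagonal blocks $\Ah_{\tau:1}$, so its spectral radius is less than one. The steady-state covariance is therefore continuous in $\mu$ at $0$.

At $\mu=0$, the sample $\bs s_j$ enters $\bs y_{j-1}$ with coefficient $A_{j-1}-\Pi$, and $\bs y_l$ with coefficient $\Ah_{l:j-1}-\Ah_{l:j}$ for $l\ge j$. In steady state $\bs x_i=-\sum_{l<i}\Ah_{i:l+1}\bs y_l$. With $s=i-j+1\ge1$, the coefficient of $\bs s_j$ in $\bs x_i$ is thus $-(sQ_{s+1}-(s-1)Q_s)$, where $Q_s\triangleq\Ah_{i:i-s+1}$. In any inner-product space,
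\begin{equation}\label{eq:tele}
\norm{sQ_{s+1}-(s-1)Q_s}^2=s(s-1)\norm{Q_{s+1}-Q_s}^2+s\norm{Q_{s+1}}^2-(s-1)\norm{Q_s}^2.
\end{equation}
Apply this with the Frobenius norm and sum over $s\ge1$. The last two terms telescope to zero, since $Q_s$ decays geometrically. This proves~\eqref{eq:ssg}.\hfill$\square$

\section{Gradient-Tracking Relation}\label{app:mode}
We prove Lemma~\ref{lem:mode}. Write $\lambda=\lambda(\phi)$, $\gamma=\gamma(\phi)$ and $d_s\triangleq\avg{\norm{u_{s+1}-u_s}^2}\le4$. The matrix $L_s\triangleq I-A_{i-s}$ is positive semidefinite, and $u_{s+1}=u_s-L_su_s$. Hence
\begin{equation}
\avg{\phi\T L_s\phi}=\lambda,\qquad2\avg{u_s\T L_su_s}=\chi_s-\chi_{s+1}+d_s.
\end{equation}
The sequence $\chi_s$ is nonincreasing and $\chi_0=1$. By the Cauchy--Schwarz inequality,
\begin{equation}
1-\sqrt{\chi_S}\le1-\avg{\phi\T u_S}=\sum_{s<S}\avg{\phi\T L_su_s}
\le\sqrt{\frac\lambda2}\sum_{s<S}\sqrt{\chi_s-\chi_{s+1}+d_s}
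\le\sqrt{\frac\lambda2}\Big(\sqrt S+\sum_{s\ge0}\sqrt{d_s}\Big).
\end{equation}
Let $r\triangleq\lfloor\gamma^{1/3}\rfloor+1$. Since $\sum_{s>r}\frac1{s(s-1)}=\frac1r$, a second application of Cauchy--Schwarz gives
\begin{equation}
\sum_{s\ge0}\sqrt{d_s}\le2(r+1)+\sqrt{\gamma/r}\le3\gamma^{1/3}+4.
\end{equation}
This proves~\eqref{eq:master}.

Next let $z_s\triangleq su_{s+1}-(s-1)u_s$. By~\eqref{eq:tele}, $\gamma=\avg{\sum_{s\ge1}\norm{z_s}^2}$. Also $u_{m+1}=\frac1m\sum_{s=1}^mz_s$. Hardy's inequality~\cite{hardy} states that $\sum_m(\frac1m\sum_{s\le m}a_s)^2\le4\sum_sa_s^2$ for $a_s\ge0$. Taking $a_s=\norm{z_s}$ gives the second claim.\hfill$\square$

\section{Lower Bound for Diffusion}\label{app:budget}
\subsection{Proof of Lemma~\ref{lem:cross}}
Put $h_1\triangleq H(X|U)$, $h_2\triangleq H(Z|X)$ and $h_{12}\triangleq H(Z|U)$. As the marginals are uniform, also $h_2=H(X|Z)$. Let $Y$ be a copy of $X$ that is conditionally independent of $X$ given $(U,Z)$. Such copies are a standard device for entropy sumset inequalities~\cite{tao}. The triples $(U,Y,Z)$ and $(U,X,Z)$ have the same law, so
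\begin{equation}\label{eq:e1}
H(Y|X)\ge H(Y|U,X,Z)=H(Y|U,Z)=h_1+h_2-h_{12}.
\end{equation}
Since the mutual information $I(U;Z|X)$ vanishes,
\begin{equation}\label{eq:e2}
I(U;Y|X)\le I(U;Y,Z|X)=I(U;Y|X,Z)\le H(Y|Z)-H(Y|U,X,Z)=h_{12}-h_1.
\end{equation}
In the same way, $I(Z;Y|X)\le h_{12}-h_2$.

Let $f_x$ be the law of $U$ given $X=x$. Let $\alpha(x,y)$ and $\beta(x,y)$ be the probabilities of the two events in~\eqref{eq:cross} given $(X,X')=(x,y)$. By the Markov property, the left side of~\eqref{eq:cross} equals $\frac1K\sum_{x,y}\alpha(x,y)\beta(x,y)$. Put $m(u)\triangleq\min\{f_x(u),f_y(u)\}$ and $B(x,y)\triangleq\sum_u\sqrt{f_x(u)f_y(u)}$. The symmetric measure $m(u)m(u')$ places at least half of its mass on the set $(u-u')(x-y)\le0$. Cauchy--Schwarz gives $B^2\le2\sum_um(u)$. Therefore
\begin{equation}\label{eq:e3}
\alpha(x,y)\ge\frac12\Big(\sum_um(u)\Big)^2\ge\frac18B(x,y)^4.
\end{equation}

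For nonnegative numbers $a_u$ and a probability vector $q$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\log\sum_ua_u\ge\sum_{u:\,q_u>0}q_u\log\frac{a_u}{q_u}.
\end{equation}
Apply this to $B(x,y)$, with $q$ the law of $U$ given $(X,Y)=(x,y)$, and average over $(X,Y)$:
\begin{equation}
\E\log B(X,Y)\ge H(U|X,Y)-\tfrac12H(U|X)-\tfrac12H(U|Y)=-I(U;Y|X).
\end{equation}
By~\eqref{eq:e2} and~\eqref{eq:e3}, $\E\log\alpha(X,Y)\ge-\log8-4(h_{12}-h_1)$. Likewise, $\E\log\beta(X,Y)\ge-\log8-4(h_{12}-h_2)$. Now apply~\eqref{eq:gibbs} with the law of $(X,Y)$, and use~\eqref{eq:e1}:
\begin{equation}
\log\frac1K\sum_{x,y}\alpha\beta\ \ge\ H(Y|X)+\E\log\alpha(X,Y)+\E\log\beta(X,Y)\ \ge\ 5h_1+5h_2-9h_{12}-\log64.
\end{equation}
This is~\eqref{eq:cross}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:budget}}
Number the agents so that neighbors differ by at most $b$. Let $(X_i)$ and $(X'_i)$ be independent Markov chains with uniform marginals, each moving from $\ell$ to $k$ at time $i$ with probability $[A_i]_{k\ell}$. Say that they \emph{cross} at time $i$ if $(X_{i-1}-X'_{i-1})(X_i-X'_i)\le0$. Let $\mathcal C_{i,s}$ be the event that they cross at one of the times $i+1,\dots,i+s$, and define
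\begin{equation}
W(s)\triangleq K\avg{\mathbb P(\mathcal C_{i,s})},\qquad V(s)\triangleq\exp\avg{H(X_{i+s}|X_i)}.
\end{equation}
A crossing requires $|X_{i-1}-X'_{i-1}|\le2b$, so $W(1)\le4b+1$. Every probability vector $q$ satisfies $\norm q^2\ge e^{-H(q)}$. Applying this to the columns of $A_{i+s:i+1}$ and using Jensen's inequality gives $1/F(s)\le V(s)\le K$.

The event $(X_i-X'_i)(X_{i+s}-X'_{i+s})\le0$ implies $\mathcal C_{i,s}$. By inclusion--exclusion, Lemma~\ref{lem:cross} for $(X_{i-s},X_i,X_{i+s})$, and Jensen's inequality,
\begin{equation}
2W(s)-W(2s)=K\avg{\mathbb P(\mathcal C_{i-s,s}\cap\mathcal C_{i,s})}\ge\frac1{64}\frac{V(s)^{10}}{V(2s)^9}.
\end{equation}
Take $s=2^j$, divide by $2^{j+1}$, and put $p_j\triangleq V(2^j)/2^j$. The arithmetic--geometric mean inequality gives
\begin{equation}
\frac{W(2^j)}{2^j}-\frac{W(2^{j+1})}{2^{j+1}}\ \ge\ 2^{-16}\frac{p_j^{10}}{p_{j+1}^9}\ \ge\ 2^{-16}(10p_j-9p_{j+1}).
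\end{equation}
The series $\sum p_j$ converges because $V\le K$. Summing over $j\ge0$ yields $\sum_jp_j\le2^{16}(4b+1)\le2^{19}b$.\hfill$\square$

\section{Construction of the FTC Sequence}\label{app:con}
We prove Lemma~\ref{lem:con}. A \emph{round} is a set of gates on disjoint edges of the path. We regard the $K$ values as the contents of registers labeled $0,\dots,K-1$, where a swap moves two registers together with their contents. Bit $1$ of a label is its least significant bit. Note that~\eqref{eq:P} implies $\sum_{l\le j}P_l\le4P_j$.

\subsection{Operations on Registers}
We use the block decomposition and exchange rule of~\cite{base}. The binary expansion of $K$ splits the labels into consecutive blocks $B_1,\dots,B_q$ of sizes $2^{n_1}>\dots>2^{n_q}$, where $q\le n$.

For $1\le j\le n$, the operation $D_j$ averages each pair of registers that lie in the same block and differ only in bit $j$. These operations commute and preserve block sums. After $D_1,\dots,D_j$ have been applied, the contents of $B_m$ are constant on sub-blocks of size $\min\{2^j,|B_m|\}$.

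For $m<q$, let $E_m\triangleq B_{m+1}\cup\dots\cup B_q$. The operation $C_m$ applies a gate with weight $|B_m|/(|B_m|+|E_m|)$ to each pair $\{x,x-|B_m|\}$ with $x\in E_m$. The labels of such a pair differ only in bit $j_m\triangleq n_m+1\le n$. Suppose the contents are constant on $B_m$. Then, after $C_m$, the mean over $E_m$ equals the mean over $B_m\cup E_m$. The total is preserved, so the mean over $B_m$ has the same value.

We arrange these operations in \emph{ticks} $r\in\mathbb Z$, with period $R\triangleq9P_n$. Level $j$ \emph{fires} at the ticks $r\equiv o_j\pmod{P_j}$, for offsets $o_j$ chosen below, and $D_j$ is applied at these ticks. Put $r_0\triangleq0$. For $1\le m<q$, let $r_m$ be the first tick after $r_{m-1}+P_{j_m}$ at which level $j_m$ fires. The ticks congruent to $r_1,\dots,r_{q-1}$ modulo $R$ are \emph{special}, and the corresponding $C_m$ is applied at their end. We have
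\begin{equation}\label{eq:gaps}
P_{j_m}<r_m-r_{m-1}\le2P_{j_m},\qquad r_{q-1}\le8P_n.
\end{equation}

The ticks $1,\dots,R$ achieve exact consensus. Indeed, all levels up to $j_m$ fire strictly between $r_{m-1}$ and $r_m$, so $B_m$ is constant when $C_m$ is applied. By induction, each of $B_1,\dots,B_m,E_m$ then has the global mean as its mean. The last $P_n$ ticks make every block constant.

A \emph{$j$-run} is a set of $P_j$ consecutive ticks, none of them special. Any $10P_j$ consecutive ticks contain a $j$-run. Otherwise, by~\eqref{eq:gaps}, successive special ticks in the window would be of the form $r_{m-1},r_m$ within one period, with $j_m<j$. The special ticks would then span at most $8P_j+1$ ticks, with at most $P_j-1$ further ticks on either side. This totals fewer than $10P_j$.

\subsection{Moving the Registers}
We need two routing facts.

First, \emph{a permutation that displaces every register by at most $d\ge1$ can be performed in $4d$ rounds.} Sort the registers by destination within consecutive intervals of length $2d$, and then within the same intervals shifted by $d$. Odd--even transposition sort orders $2d$ items in $2d$ rounds~\cite{knuth}. To check the result, fix $c$ and mark a register $1$ if its destination exceeds $c$, and $0$ otherwise. Marks can be misplaced only in $(c-d,c+d]$, which holds at most $d$ of each kind and meets at most two of the first intervals. After the first pass, any disorder lies within distance $d$ of the boundary between these two, and the second pass removes it. This holds for every $c$.

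Second, \emph{gates on disjoint pairs of registers at distance at most $d$ can be applied in $9d$ rounds, with all registers returned to their places.} List the pairs and the unpaired registers in order of their leftmost position. A group with leftmost position $p$ is preceded in this list by between $p-1$ and $p-1+d$ registers. Arranging the registers according to the list thus displaces each by at most $d$. Do so, apply the gates, and undo the permutation.

We now choose a layout for each tick. For level $j$, let $h\triangleq2^{j-1}$. For $1\le a\le h$, let $\pi_{j,a}(c,p)$ be the position of the $p$-th letter $c$ in the word $0^{h-a}(01)^a1^{h-a}$. Explicitly,
\begin{equation}\label{eq:riffle}
\pi_{j,a}(0,p)=p+\max\{0,p+a-h-1\},\qquad\pi_{j,a}(1,p)=h+p-\max\{0,a-p\}.
\end{equation}
These maps are $2$-Lipschitz in $p$ and $1$-Lipschitz in $a$. They are translations when $a=1$, and equal $2p-1$ and $2p$ when $a=h$.

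Let $d_j(r)$ be the distance from $r$ to the nearest tick at which level $j$ fires, and put $a_j(r)\triangleq\max\{1,h-d_j(r)\}$. Call level $j$ \emph{active} at $r$ if $d_j(r)<h$. An inactive level has $a_j(r)=a_j(r-1)=1$. For a label with bits $x_1,\dots,x_n$, define $p_0\triangleq1$ and $p_j\triangleq\pi_{j,a_j(r)}(x_j,p_{j-1})$. Distinct labels receive distinct values $p_n$. At tick $r$, the registers are placed along the path in increasing order of $p_n$.

Suppose that $k=k(r)$ levels are active. Between ticks $r-1$ and $r$, a change of size $d$ in $p_{j-1}$ gives a change of at most $2d+1$ in $p_j$ if $j$ is active, and of $d$ otherwise. Hence $p_n$ changes by less than $2^k$. A register can then be passed by at most $2^{k+1}$ others from either side, so its place on the path changes by at most $2^{k+1}$. If level $j$ fires, two labels that differ only in bit $j$ have adjacent values $p_j$, and so lie within distance $2^k$ on the path.

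The tick consists of one change of layout followed by at most $k+1$ operations. By the routing facts it needs at most $(8+9(k+1))2^k\le17\cdot4^k$ rounds. We pad it with idle rounds to exactly $\omega_r\triangleq17\cdot4^{k(r)}$.

If the offsets are independent and uniform, the levels are active at a given tick independently, with probabilities at most $2^j/P_j$. By~\eqref{eq:P}, $\E\,64^{k(r)}\le\prod_j(1+63\cdot2^j/P_j)\le e$. We can therefore fix offsets for which
\begin{equation}\label{eq:mom}
\frac1R\sum_{r=1}^R\omega_r^3\le17^3e.
\end{equation}
Let $M_t$ be the matrix of round $t$, where round $1$ begins tick $1$. The layouts have period $R$, so $(M_t)$ is a one-peer exact FTC sequence. Its period $\tau_0\triangleq\sum_{r=1}^R\omega_r$ satisfies $2K\le R\le\tau_0\lesssim P_n$.

\subsection{Proof of Lemma~\ref{lem:con}(a)}
Let $T_j(t)$ be the least $u$ such that the rounds $t+1,\dots,t+u$ include all rounds of a $j$-run. It is nondecreasing in $j$. If round $t+1$ belongs to tick $r$, then $T_j(t)\le\sum_{l=0}^{10P_j}\omega_{r+l}$. H\"older's inequality and~\eqref{eq:mom} give
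\begin{equation}
\avg{T_j(t)^2}\le\frac1{\tau_0}\sum_{r=1}^R\omega_r\Big(\sum_{l=0}^{10P_j}\omega_{r+l}\Big)^2\le\frac{(11P_j)^2}{R}\sum_{r=1}^R\omega_r^3\lesssim P_j^2.
\end{equation}
Let $f(t,u)\triangleq2^{-j}$, where $j$ is the largest index with $T_j(t)\le u$, or $j=0$ if there is none. Equivalently, $f(t,u)=2^{-n}+\sum_{j:\,T_j(t)>u}2^{-j}$. By Markov's inequality,
\begin{equation}\label{eq:fbar}
\avg{f(t,u)}\lesssim\varphi(u).
\end{equation}

Let $e_y$ be the unit mass at agent $y$, started after round $t$. At the end of a $j$-run it has become a probability vector $z$ that is constant on sub-blocks of size $\min\{2^j,|B_m|\}$. Its squared norm is at most its largest entry, and later rounds do not increase the norm. Writing $z(B_m)$ for the mass in block $B_m$ at the end of the run that defines $f(t,u)$, we obtain
\begin{equation}\label{eq:col}
\norm{M_{t+u:t+1}e_y}^2\le\max\Big\{f(t,u),\ \max_m\frac{z(B_m)}{|B_m|}\Big\}.
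\end{equation}
The second entry can be omitted if there is no such run, or if $K=2^n$. Averaging over $y$ and $t$ and using~\eqref{eq:fbar} proves (a).

\subsection{Proof of Lemma~\ref{lem:con}(b)}
We retime the gates, in the sense of~\cite{retime}, so that the average over agents also averages over the period. A gate of round $t$ on the edge $\{p,p+1\}$ is executed at iteration $2t+p$. Two gates that share an agent keep their strict order. The resulting matrices $A_i$ are therefore one-peer, and any product of consecutive $A_i$ is unchanged if its gates are applied in order of their rounds. Take the period $\tau\triangleq6\tau_0$. Any $\tau$ consecutive iterations include at least $2\tau_0$ consecutive complete rounds, so their product is $\Pi$.

Fix $i$ and $s<\tau$, and put $u\triangleq\lfloor s/3\rfloor$. For each agent $y$ there is an integer $t_y$, equal to $\lfloor(i-y+1)/2\rfloor$ or one less, such that the gates at $y$ executed by iteration $i$ are exactly those of rounds at most $t_y$. The values $t_y$ lie among $\tau_0$ consecutive integers, and each occurs at most four times.

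Start the mass $e_y$ after round $t_y$. Any gate that touches it ends a chain of gates with increasing rounds, in which successive gates share an agent and the first acts on $y$ after round $t_y$. Such a gate is executed after iteration $i$. If its round is at most $t_y+u$, then $p\le y+u-1$, and it is executed by iteration $2(t_y+u)+y+u-1\le i+s$. Consequently,
\begin{equation}\label{eq:ret}
\norm{A_{i+s:i+1}e_y}\le\norm{M_{t_y+u:t_y+1}e_y}.
\end{equation}

It remains to sum the second entry of~\eqref{eq:col} over $y$. Call the last round of tick $R$ and of each tick $r_m-1$ a \emph{checkpoint}, and repeat these periodically. Block masses do not change between the end of a run and the first checkpoint at or after it. The checkpoints arising in this way, for all $y$, lie among $4\tau_0$ consecutive rounds, so there are at most $4q$ of them. For such a checkpoint $t$, let $N_t$ be the product of the gates of rounds at most $t$ that are executed after iteration $i$. By the preceding paragraph, $N_te_y=M_{t:t_y+1}e_y$ whenever $t\ge t_y$. Since $N_t$ is doubly-stochastic, the masses that the vectors $N_te_y$ place on the agents holding $B_m$ after round $t$ sum to $|B_m|$. Summing over blocks and checkpoints bounds the total of the second entries by $4q^2$. With~\eqref{eq:fbar}--\eqref{eq:ret},
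\begin{equation}
\norm{A_{i+s:i+1}}_F^2\le\sum_yf(t_y,u)+4q^2\le4\tau_0\avg{f(t,u)}+4n^2\lesssim P_n\varphi(s)+n^2,
\end{equation}
where we used $\varphi(\lfloor s/3\rfloor)\lesssim\varphi(s)$.\hfill$\square$

\section{Main Results}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:gt}}
Let $\phi\perp\one$ be a unit eigenvector of $I-\bar A$ with eigenvalue $\eta\le2$, and let $\gamma=\gamma(\phi)$. We have $\eta>0$, since otherwise every $A_i$ would fix $\phi$ and $\et$ would equal one. Suppose that $\eta\le1/512$. If $\gamma<\eta^{-3/2}/5000$ and $S\le1/(8\eta)$, the three terms subtracted in~\eqref{eq:master} are at most $1/4$, $1/8$ and $1/8$. Hence
\begin{equation}\label{eq:dich}
\gamma\ge\frac{\eta^{-3/2}}{5000}\qquad\text{or}\qquad\chi_S\ge\frac14\ \text{ for all }S\le\frac1{8\eta}.
\end{equation}
In the first case $\gamma\ge1/(256\eta)$, because $\eta^{-1/2}\ge\sqrt{512}$. In the second, Lemma~\ref{lem:mode} gives $4\gamma\ge\frac14(\frac1{8\eta}-2)\ge\frac1{64\eta}$, which is the same bound. For every $\eta\in(0,2]$ we conclude that $1/\eta\le256(\gamma+2)$.

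For a static matrix and an eigenvalue $a\in[0,1)$, the series in~\eqref{eq:mode} equals
\begin{equation}\label{eq:static}
\frac{2a^4}{(1-a)(1+a)^3}\le\frac1{4(1-a)}.
\end{equation}
With $a=1-\eta/2$, this is at most $1/(2\eta)\le128(\gamma+2)$. Summing over an eigenbasis proves (a).

For (b), take $\eta=\lambda$ and $S=\lfloor1/(8\lambda)\rfloor$. Any $S$ consecutive iterations include at least $\lfloor S/\tau\rfloor-1\ge2/(1-\et)$ complete periods. Thus $\sqrt{\chi_S}\le\et^{2/(1-\et)}\le e^{-2}$, and the first case of~\eqref{eq:dich} must hold.

For (c), let $L$ be the Laplacian of the path or ring. The matrix $I-\bar A$ is a weighted Laplacian with weights at most one. Hence $I-\bar A\preceq L$ and $\lambda\le4\pi^2/K^2\le1/512$. The bound $\gamma\ge1/(256\lambda)$ gives $\GT\gtrsim K$, and (b) gives the last claim. By~\eqref{eq:static}, the static matrix $I-L/4$ has noise gain at most $\frac1K\operatorname{tr}L^\dagger\le K/6$.\hfill$\square$

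\subsection{Proof of Theorem~\ref{thm:opt}}
(a) For every integer $N\ge1$, monotonicity of $F$, Cauchy--Schwarz and~\eqref{eq:budget} give
\begin{equation}\label{eq:sumF}
\sum_{s=1}^{2^N-1}F(s)\ge\frac12\sum_{j=1}^N2^jF(2^j)\ge\frac{N^2}{2^{20}b}.
\end{equation}
Take $N=\lfloor\log_2K\rfloor$, and note that $F(0)=1\ge2^N/K$.

(b) Consider first the path. Let $\Lambda$ be the power of two in $[n,2n)$, and choose
\begin{equation}
P_j\triangleq2^{j+8}\min\{\Lambda,2^{\lceil(n-j)/2\rceil}\}.
\end{equation}
This sequence is nondecreasing, $P_{j+2}\ge2P_j$, and $\sum_j2^j/P_j\le2^{-8}(1+3)$. So~\eqref{eq:P} holds, and $P_n\lesssim K$. By Lemma~\ref{lem:con}(b), $\tau\lesssim K$ and
\begin{equation}
\Gm\lesssim\sum_{s<\tau}\Big(\varphi(s)+\frac{n^2}K\Big)\lesssim\sum_{j=1}^n2^{-j}P_j+n^2\lesssim n^2.
\end{equation}

For a general graph we use the ordering of~\cite{sekanina}. Follow a depth-first tour of the spanning tree. List each vertex of even depth at its first visit, and each vertex of odd depth at its last. Every second step starts at odd depth and has a listed visit at one of its ends. Successive listed vertices are therefore joined by tree paths of at most three edges. The tour crosses each edge twice, so a vertex lies on at most $2\Delta$ of these paths. Greedy coloring splits them into $8\Delta$ classes of vertex-disjoint paths.

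A gate between the ends of such a path takes five iterations: at most two swaps, the gate, and the same swaps in reverse. Each matrix of the path sequence can thus be performed in exactly $40\Delta$ one-peer iterations. Any $s$ consecutive iterations include at least $\lfloor s/(40\Delta)\rfloor-1$ complete matrices, and the remaining factors cannot increase the Frobenius distance to $\Pi$. The new value of $\Gm$ is at most $40\Delta$ times one plus the old value. This proves (b).

(c) By monotonicity of $\psi$, statement (ii) is equivalent to $\sum_j\psi(2^j)/2^j<\infty$. If (i) holds, apply~\eqref{eq:budget} with $K\ge\psi(2^N)$. This gives $\sum_{j\le N}\psi(2^j)/2^j\le2^{19}C$ for every $N$, which is (ii).

Assume (ii), and let $Q_j$ be the least power of two with $\psi(Q_j)\ge2^j$, for $j\ge1$. Since $\psi(2s)\le2\psi(s)$, we have $\psi(Q_j)<2^{j+1}$. Hence $Q_{j+1}\ge2Q_j$, and $\sum_j2^j/Q_j\le\sum_j\psi(Q_j)/Q_j<\infty$. The choice $P_j\triangleq cQ_j$ satisfies~\eqref{eq:P} for a power of two $c$ that depends only on $\psi$. Given $s$, let $l$ be the number of indices $j$ with $Q_j\le s$. Then $\psi(s)<2^{l+2}$, and
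\begin{equation}
\varphi(s)\le\frac1K+2^{-l}+c^2\sum_{j\le l}2^{-j}4^{j-l}\le\frac1K+\frac{4(1+2c^2)}{\psi(s)}.
\end{equation}
Lemma~\ref{lem:con}(a) now gives (i).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:msd}}
We use a perturbed iterate, as in~\cite{mania}. Let $g^o$ stack the vectors $\nabla J_k(w^o)$, so that $\Pi g^o=0$ and $\norm{g^o}^2=K\zeta^2$. Let $\bs e_i$ stack the errors, and let $\bs h_i$ stack the vectors $\nabla J_k(\bs w_{k,i})-\nabla J_k(w^o)$. For $i\in\mathcal S_m$, define
\begin{equation}
\bs r_i\triangleq\bs c_m-g^o,\qquad
\bs v_i\triangleq\mu\sum_{j=1}^i\Ah_{i:j}(\bs r_j-\bs s_j),\qquad
\bs d_i\triangleq\bs e_i-\bs v_i,
\end{equation}
with $\bs v_0=0$. Since $\et=0$, only the at most $2\tau$ indices $j\in\mathcal S_{m-1}\cup\mathcal S_m$ contribute to $\bs v_i$. As $\Pi\bs r_i=\Pi\bs v_i=0$, recursion~\eqref{eq:alg} becomes
\begin{equation}
\bs d_i=A_i(\bs d_{i-1}-\mu\bs h_{i-1})-\mu\Pi\bs s_i.
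\end{equation}
Assumption~\ref{as:s} gives $\E\norm{\bs d_i}^2\le\E\norm{\bs d_{i-1}-\mu\bs h_{i-1}}^2+\mu^2\sigma^2$. Dropping indices, strong convexity and cocoercivity give $2\,\bs e\cdot\bs h\ge\nu\norm{\bs e}^2+\norm{\bs h}^2/\delta$. We also have $2\,\bs v\cdot\bs h\le4\delta\norm{\bs v}^2+\norm{\bs h}^2/(4\delta)$ and $\norm{\bs e}^2\ge\frac12\norm{\bs d}^2-\norm{\bs v}^2$. For $\mu\le1/(4\delta)$ these yield
\begin{equation}\label{eq:desc}
\E\norm{\bs d_i}^2\le\rho\,\E\norm{\bs d_{i-1}}^2-\frac\mu{2\delta}\E\norm{\bs h_{i-1}}^2+5\mu\delta\,\E\norm{\bs v_{i-1}}^2+\mu^2\sigma^2.
\end{equation}
By Assumption~\ref{as:s} again,
\begin{equation}\label{eq:noise}
\E\Big\lVert\sum_{j=1}^i\Ah_{i:j}\bs s_j\Big\rVert^2\le\sigma^2\sum_{j=1}^i\norm{\Ah_{i:j}}_F^2\le K\sigma^2\Gm.
\end{equation}

(a) Here $\bs r_j=-g^o$ is deterministic, so $\E\norm{\bs v_i}^2\le\mu^2K(\sigma^2\Gm+4\tau^2\zeta^2)$. Iterate~\eqref{eq:desc} and use $\norm{\bs e_i}^2\le2\norm{\bs d_i}^2+2\norm{\bs v_i}^2$.

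(b) Set $\bs h_j\triangleq-g^o$ for $j<0$ and $\bs s_j\triangleq0$ for $j\le0$. For all $m\ge1$ and $j\in\mathcal S_m$, definition~\eqref{eq:corr} then reads
\begin{equation}
\bs r_j=(I-\Pi)\frac1\tau\sum_{l\in\mathcal S_{m-2}}(\bs h_{l-1}+\bs s_l).
\end{equation}
This splits $\bs v_i/\mu$ into three parts. The first is bounded in~\eqref{eq:noise}. By Cauchy--Schwarz over the $2\tau$ indices, the part containing the averaged noise has second moment at most $2\tau\sum_j\norm{\Ah_{i:j}}_F^2\sigma^2/\tau\le2K\sigma^2\Gm$. In the same way, the part containing $\bs h$ has second moment at most $2\tau X_i$, where $X_i\triangleq\sum_{l=1}^{4\tau}\E\norm{\bs h_{i-l}}^2$. Thus
\begin{equation}\label{eq:v}
\E\norm{\bs v_i}^2\le9\mu^2K\sigma^2\Gm+6\mu^2\tau X_i.
\end{equation}
Let $\beta\triangleq\mu/(16\tau\delta)$ and $Z_i\triangleq\beta\sum_{l=1}^{4\tau}(8\tau+1-l)\E\norm{\bs h_{i-l}}^2$. Then
\begin{equation}
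4\tau\beta X_i\le Z_i\le8\tau\beta X_i,\qquad Z_i\le Z_{i-1}-\beta X_{i-1}+\frac\mu{2\delta}\E\norm{\bs h_{i-1}}^2.
\end{equation}
The step-size condition gives $30\mu^3\delta\tau\le\beta/2$ and $\frac\beta2X_{i-1}\ge\frac{\mu\nu}2Z_{i-1}$. Adding the recursion for $Z_i$ to~\eqref{eq:desc} and using~\eqref{eq:v}, we find that $\Phi_i\triangleq\E\norm{\bs d_i}^2+Z_i$ satisfies
\begin{equation}
\Phi_i\le\rho\,\Phi_{i-1}+45\mu^3\delta K\sigma^2\Gm+\mu^2\sigma^2,\qquad\Phi_0\le K\big(\MSD_0+\zeta^2/\delta^2\big).
\end{equation}
Finally $6\mu^2\tau X_i\le Z_i$, so $\E\norm{\bs e_i}^2\le2\Phi_i+18\mu^2K\sigma^2\Gm$. Iterating proves (b).

(c) In~\eqref{eq:ssd}, the bound $F\ge1/K$ gives $\overline\MSD\ge\mu\sigma^2/(2\nu K)$. Let $N\triangleq\lfloor\log_2\frac1{\mu\nu}\rfloor$. For $s\le2^N$ we have $(1-\mu\nu)^{2s-2}\ge e^{-2}$, so~\eqref{eq:sumF} gives $\overline\MSD\gtrsim\mu^2\sigma^2N^2$. This is the lower bound in~\eqref{eq:law}.

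For the upper bound, let $k\triangleq\lceil1/(\mu\nu)\rceil$. If $K<2k$, combine part (a), where $\delta=\nu$ and $\zeta=0$, with Theorem~\ref{thm:opt}(b). Otherwise, cut the graph into paths of between $k$ and $2k-1$ agents, and do the same on each path separately. Assumption~\ref{as:A} permits this. Every piece has error $\mathcal O(\mu\sigma^2/(\nu k)+\mu^2\sigma^2\log^2k)$, which is $\mathcal O(\mu^2\sigma^2\log^2\frac1{\mu\nu})$.

On the reference problem, periodic tracking is linear in the noise and has the same centroid as diffusion. For $i\in\mathcal S_m$, the noise of $\mathcal S_{m-1}\cup\mathcal S_m$ has not yet entered the correction, so it affects $\bs w_i$ exactly as in diffusion. With $\et=0$, the disagreement of diffusion depends on no other noise. By independence of the noise terms, the steady-state error of periodic tracking is at least that of diffusion.\hfill$\square$

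\end{document}
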